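# The Worth of Partial Work in Distributed Systems with Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An MDS coded computation uses only the tasks that finish, whereas ideal load balancing uses every unit of work that any worker completes. We ask how many workers the code needs in order to be as fast as ideal load balancing on $n$ workers, for every service time distribution and job size. Workers are independent and statistically identical, and communication and decoding take no time. The answer depends on how service time scales with task size. Under server-dependent and data-dependent scaling, matching the median completion time takes $(1+o(1))\,n\ln n$ workers in the worst case. Under additive scaling it takes $(c^*+o(1))\,n$ workers, where $c^*=2.9795\ldots$ is explicit. In both statements the code may depend on the distribution. Under additive scaling we also give codes that do not depend on it. For every $n$, they match the median with fewer than $4n$ workers and the mean with fewer than $10n$. The constant $c^*$ comes from a sharp inequality for renewal functions.

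## I. Introduction

A computing job that is spread over many workers is delayed by the slowest of them. Erasure coding reduces this delay. The job is cut into $k$ tasks, these are encoded into $N$ tasks, and any $k$ results suffice [2]. The scheme is simple, since each worker gets one task and sends one message. It is also wasteful, since a worker that has done most of its task contributes nothing.

At the other extreme, workers report every small unit of coded work as they complete it, and the job ends once enough units have arrived. This is *ideal load balancing*. It discards no completed unit, but it needs a message for each one.

We ask what the discarded work is worth when measured in workers. Given a cluster of $n$ ideally balanced workers, how large must a plainly coded cluster be to keep up with it?

The question cannot be answered without saying how the service time of a task grows with its size. Peng, Soljanin, and Whiting [1] distinguish three such laws: server-dependent, data-dependent, and additive scaling. They show, for three families of distributions, that the best code rate changes considerably from one law to another. All of their schemes discard unfinished tasks. We keep their scaling laws and allow an arbitrary distribution.

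Several papers exploit partial work. Mallick et al. [3] use ideal load balancing as a benchmark under data-dependent scaling. They show that rateless codes approach it and that MDS codes on the same workers are slower with high probability. Ferdinand and Draper [4] divide tasks into separately coded layers. Saha, Soljanin, and Whiting [5] optimize the batch size together with the code rate for specific distributions. These comparisons keep the number of workers fixed. We know of no earlier bound, valid for all distributions, on the number of workers that makes up for the discarded work.

Our analysis borrows three ideas. Sizing tasks by the expected amount of work returned by a deadline is due to Reisizadeh et al. [6]. Comparing a simple scheme that has extra participants with an optimal scheme follows Bulow and Klemperer [8] in auction theory. The ratio that governs our problem appears there as the ratio of welfare to single-price revenue. It is at most $e$ under an increasing hazard rate [9] and can be logarithmic in general [10]. Finally, we use an inequality of Esary, Marshall, and Proschan [7] for convolution powers. That inequality alone leads to a factor of $3$ under additive scaling, and we need a stability version of it to find the exact factor.

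Sec. II describes the model, and Sec. III states the problem and the results. Sec. IV treats additive scaling, and Sec. V treats the other two laws. Sec. VI lists open questions. The known facts that we use are collected in the Appendix as (F1)–(F3).

## II. System Model and Problem Formulation

### A. Jobs and Service Time Scaling

A job consists of $m=bn$ *computing units* (CUs), where $b$ is a positive integer. The case studied in [1] is $b=1$. Any $m$ results of distinct coded CUs determine the result of the job.

Workers are independent and statistically identical. Each executes CUs one after another, without restarts. Let $Y_s$ be the time at which a worker completes its $s$-th CU. For a positive random variable $X$, the scaling laws of [1] are as follows.

- **Server-dependent:** $Y_s=\Delta+sX$, with $\Delta\ge0$.
- **Data-dependent:** $Y_s=s\Delta+X$, with $\Delta>0$.
- **Additive:** $Y_s=X_1+\dots+X_s$, where the $X_i$ are independent copies of $X$.

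We write $p_s(t)=\Pr\{Y_s\le t\}$.

### B. Coded Execution

A *code* on $N$ workers is specified by an integer task size $s$ with $k=\lceil m/s\rceil\le N$. Every worker receives $s$ coded CUs and reports only when it has completed all of them. The job completion time is $Y_{k:N}$, the $k$-th smallest of $N$ independent copies of $Y_s$. Hence
$$\Pr\{Y_{k:N}\le t\}=\Pr\{\mathrm{Bin}(N,p_s(t))\ge k\}.$$

### C. Ideal Load Balancing

Let $M_i(t)$ be the number of CUs that worker $i$ completes by time $t$. Ideal load balancing on $n$ workers completes the job at time
$$T_n=\min\{t:\ M_1(t)+\dots+M_n(t)\ge m\}.$$

Two quantities recur throughout the paper:
$$U(t)=\sum_{s\ge1}p_s(t)=\mathbb E[M_i(t)],\qquad R(t)=\sup_{s\ge1}\,s\,p_s(t).$$
The first is the expected work that one worker *does* by time $t$. The second is the most that it can be expected to *deliver* with a single task. We omit $t$ when it is fixed.

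## III. Problem Statement and Summary of the Contributions

By the median of a completion time $T$ we mean the least $t$ with $\Pr\{T\le t\}\ge1/2$. For a given scaling law, let $N^*(n)$ be the least $N$ with the following property. For every $b$, every $\Delta$, and every distribution of $X$, some code on $N$ workers has a median no larger than that of $T_n$. Our main goal is to find $N^*(n)$.

Let $x_0=0.39101\ldots$ be the root of $x(1+x)e^{-x}=1/e$ in $(0,1)$, and put
$$c^*=1+2e-(2+x_0)e^{1-x_0}-\ln x_0=2.9795\ldots\tag{1}$$

**Table I.** Workers that a code needs to match the median of ideal load balancing on $n$ workers.

| Scaling | $N^*(n)$ as $n\to\infty$ | Result |
|---|---|---|
| Server-dependent | $(1+o(1))\,n\ln n$ | Theorem 5 |
| Data-dependent | $(1+o(1))\,n\ln n$ | Theorem 5 |
| Additive | $(c^*+o(1))\,n$ | Theorem 3 |

For additive scaling we also treat the expected completion time, which is the metric of [1]. Theorem 1 gives explicit codes that work for every $n$ and every distribution. Theorem 4 fixes a distribution with finite mean, gives the code $cn$ workers, and lets $n\to\infty$. The worst-case slowdown is then unbounded for $c<e$, finite but greater than one for $e<c<c^*$, and at most one for $c>c^*$.

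The central step is Theorem 2. It states that $U(t)\le c^*R(t)$ for every renewal process, and that no smaller constant works.

## IV. Additive Scaling

### A. Codes That Do Not Depend on the Distribution

A worker cannot get past a slow stretch of CUs. This limits what ideal load balancing can achieve.

**Lemma 1.** *Let $j,r,s$ be positive integers with $s(r+jn-1)<m+n$. Then*
$$\Pr\{T_n\le jt\}\le\Pr\{\mathrm{Bin}(r+jn-1,\,p_s(t))\ge r\}.$$

*Proof.* We may assume $p_s(t)<1$. Cut each worker's sequence of CUs into blocks of $s$. Call a block slow if it takes longer than $t$, and fast otherwise. Let $G_i$ count the fast blocks of worker $i$ that precede its $j$-th slow block. That slow block is unfinished at time $jt$, so $M_i(jt)\le s(G_i+j)-1$.

If $\sum_iG_i\le r-1$, then $\sum_iM_i(jt)\le s(r-1+jn)-n<m$. Thus $T_n\le jt$ requires $\sum_iG_i\ge r$. The sum $\sum_iG_i$ is distributed as the number of successes before the $jn$-th failure in Bernoulli trials. It is at least $r$ exactly when the first $r+jn-1$ trials contain at least $r$ successes. ∎

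**Theorem 1.** *Consider additive scaling. For all $n$ and $b$ there are codes, depending only on $n$ and $b$, with the following properties for every distribution of $X$.*

1. *A code on $(b+1)n-1$ workers has $\Pr\{Y_{k:N}\le t\}\ge\Pr\{T_n\le t\}$ for all $t$.*
2. *A code on fewer than $4n$ workers satisfies the same inequality for all $t$ at or above the median of $T_n$.*
3. *A code on fewer than $10n$ workers has $\mathbb E[Y_{k:N}]\le\mathbb E[T_n]$.*

*Proof.* Part 1 is Lemma 1 with $s=j=1$ and $r=k=m$.

For the other parts, write $A_k(p)=\Pr\{\mathrm{Bin}(2k-1,p)\ge k\}$ and use $N=2k-1$ workers.

For part 2, take $s=\lceil b/2\rceil$, so that $n\le k\le2n$. Lemma 1 with $j=1$ and $r=n$ gives $\Pr\{T_n\le t\}\le A_n(p_s(t))$. If the left side is at least $1/2$, then $p_s(t)\ge1/2$, and $A_n(p_s(t))\le A_k(p_s(t))$ by (F3).

Part 3 follows from part 1 when $b\le9$. For $b\ge10$, take $s=\lfloor(b+1)/4\rfloor$, so that $2n\le k\le5n$. Lemma 1 with $j=2$ and $r=2n$ gives $\Pr\{T_n\le2t\}\le A_{2n}(p_s(t))$. Moreover,
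$$1-A_k(p)\le2\,(1-A_{2n}(p))\qquad\text{for all }p.$$
For $p\ge1/2$ this follows from (F3), and for $p<1/2$ the right side exceeds $1$. Hence $\Pr\{Y_{k:N}>t\}\le2\Pr\{T_n>2t\}$. Integrating over $t$ proves the claim. ∎

For the job size of [1], part 1 says that a $[2n-1,n]$ code is stochastically at least as fast as ideal load balancing on $n$ workers.

### B. A Sharp Inequality for the Renewal Function

Let $\psi(x)=(1+x)e^{-x}$. The function $\psi$ decreases, and $x\psi(x)$ increases on $[0,1]$. Define
$$\phi(x)=\begin{cases}\psi(x),&0\le x\le x_0,\\ 1/(ex),&x_0\le x\le1,\\ e^{-x},&x\ge1.\end{cases}$$
Then $\max_x x\phi(x)=1/e$ and $e\int_0^\infty\phi=c^*$. We will see that $\phi$ is the extremal profile of $s\mapsto p_s$.

Its last two pieces come from $p_s\le R/s$ and from (F1). The first piece reflects the fact that two CUs longer than $t/2$ cannot both finish by time $t$. A distribution could evade this restriction by having few such CUs. The next two lemmas show that it then loses more in the tail of the sequence $p_s$ than it gains at the start.

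**Lemma 2.** *Let $Z$ and $Z'$ be independent, each a sum of $\ell$ independent copies of a random variable with values in $[0,t/2]$. Put*
$$h=\Pr\{Z\le t/2\},\qquad a=\Pr\{Z>t\},\qquad \beta=1-h-\ell h\,(1-h^{1/\ell}).$$
*If $a>\beta$, then*
$$\Pr\{Z\le t,\ Z'\le t,\ Z+Z'>t\}\ge \frac{h\,(a-\beta)^2}{a}.\tag{2}$$

*Proof.* Write the summands as $X_i=Q(\xi_i)$ and $X'_i=Q(\xi'_i)$, where $Q$ is the quantile function. Arrange the independent uniform variables $\xi_i,\xi_i'$ in two rows of length $\ell$. Let $I$ be the index of the largest entry of the first row. Then $V=\xi_I^{\,\ell}$ is uniform on $[0,1]$.

Let $\mathcal E$ be the event that $\xi_I$ is the largest of all $2\ell$ entries and
$$Z>t,\qquad Z-X_I+X'_I\le t,\qquad Z'-X'_I\le t/2.$$
Exchange the two entries in the column that contains the overall maximum. This map preserves the measure. It sends $\mathcal E$ into the event in (2), with the maximum now in the second row. By the symmetry of the rows, the left side of (2) is at least $2\Pr\{\mathcal E\}$.

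Given the first row, $\xi_I$ is the overall maximum with probability $V$. Conditionally on this, the second row of summands is distributed as $(Q(\xi_I\xi'_j))_j$, and $Q(\xi_I\xi'_j)\le\min(X_I,X'_j)$. The summands with $j\ne I$ are independent of the one with $j=I$. They total at most $t/2$ with probability at least $h$. Therefore
$$\Pr\{\mathcal E\}\ge h\,\mathbb E[V\mathbf 1_{\mathcal A}],\qquad \mathcal A=\{Z>t,\ \ Z-X_I+\min(X_I,X'_I)\le t\}.$$

We bound $\Pr\{\mathcal A\}$ by a two-passage argument of the kind used in [12]. The quantity $Z-X_I+\min(X_I,X'_I)$ is the sum of the $\ell+1$ independent summands $X_1,\dots,X_\ell,X'_I$ with the largest removed. Suppose that it exceeds $t$. When the partial sums first pass $t/2$, they do so by at most the largest summand. The remaining summands therefore also total more than $t/2$. Thus $\tau_1+\tau_2\le\ell+1$, where $\tau_1,\tau_2$ are independent copies of the number of summands needed to pass $t/2$.

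By (F1), $\Pr\{\tau_1>j\}\ge h^{j/\ell}$ for $j\le\ell$. Comparison with geometric variables gives
$$\Pr\{\tau_1+\tau_2\le\ell+1\}\le\Pr\{\mathrm{Bin}(\ell+1,\,1-h^{1/\ell})\ge2\}=\beta.$$
Hence $\Pr\{\mathcal A\}\ge a-\beta$.

Conditioning on $V\le x$ makes the first row stochastically smaller, so $\Pr\{V\le x,\,Z>t\}\le ax$. Consequently,
$$\mathbb E[V\mathbf 1_{\mathcal A}]=\int_0^1\Pr\{V>x,\ \mathcal A\}\,dx\ge\int_0^1(a-\beta-ax)_+\,dx=\frac{(a-\beta)^2}{2a}.\qquad∎$$

**Lemma 3.** *Let $\ell\ge10$ and $g>0$. Suppose that $p_\ell\le g$ and $\Pr\{X\le t/2\}^\ell=ge^{d}$, where $0<d\le1$. Then*
$$p_{2\ell}\le g^2(1-\eta),\qquad\text{where }\ \eta=\tfrac16\,d\,(1-d/2).$$

*Proof.* Write $u=\Pr\{Y_\ell\le t/2\}=g(1-w)$, with $0\le w\le1$. If $Y_{2\ell}\le t$, then both halves of the sum are at most $t$ and one is at most $t/2$. Hence
$$p_{2\ell}\le2up_\ell-u^2\le g^2(1-w^2),$$
and we are done if $w^2\ge\eta$.

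Assume now that $w^2<\eta\le\min(1/12,\,d/6)$. Then $1-w>0.71$, and $\omega=w/(1-w)$ satisfies $\omega^2<d/3$. Apply Lemma 2 to $X$ conditioned on $X\le t/2$. For this distribution,
$$h=e^{-d}(1-w),\qquad a\ge a_0:=1-e^{-d}.$$
The number $L=\ln(1/h)=d+\ln(1+\omega)$ lies between $d+\omega-\omega^2/2$ and $d+\omega$. Since $e^{-d}=h(1+\omega)$, we obtain
$$a_0-\beta=h\big[\ell(1-e^{-L/\ell})-\omega\big]\ge h\Big[L-\frac{L^2}{2\ell}-\omega\Big]\ge h\Big[d-\frac{\omega^2}2-\frac{d^2+\omega^2}{10}\Big]\ge0.7\,hd.$$

The difference $p_\ell^2-p_{2\ell}$ is the probability that both halves are at most $t$ while their sum exceeds $t$. All $2\ell$ summands are at most $t/2$ with probability $g^2e^{2d}$. Since $(a-\beta)^2/a$ increases in $a$ for $a>\beta$, Lemma 2 yields
$$\frac{p_\ell^2-p_{2\ell}}{g^2}\ge\frac{0.49\,e^{2d}h^3d^2}{1-e^{-d}}=0.49\,(1-w)^3\frac{d^2}{e^d-1}\ge\eta.$$
The last step uses $0.49\cdot0.71^3>1/6$ and $d/(e^d-1)\ge1-d/2$. ∎

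**Theorem 2.** *Under additive scaling, for every distribution of $X$ and every $t$,*
$$\sum_{s\ge1}\Pr\{Y_s\le t\}\ \le\ c^*\max_{s\ge1}\,s\Pr\{Y_s\le t\}.$$
*The constant is best possible: there are bounded, integer-valued $X$ and integers $t$ along which $U/R\to c^*$ and $R\to\infty$.*

*Proof.* The sequence $p_s$ decays geometrically, so $R$ is finite and attained. We may assume $R>0$. For every integer $\ell>R$, (F1) gives
$$p_s\le(R/\ell)^{s/\ell}\qquad(s\ge\ell).\tag{3}$$

*Step 1: the case $R<4$.* Let $j=\lfloor R\rfloor$, and take $\ell=3,5,8,10$ for $j=0,1,2,3$, respectively. Use $p_s\le1$ for $s\le j$, use $p_s\le R/s$ for $j<s\le\ell$, and integrate (3). With $H_\ell$ denoting the harmonic numbers,
$$\frac UR\le\frac jR+H_\ell-H_j+\frac1{\ln(\ell/R)}.$$
For $j=0$ the right side increases in $R$ and is below $2.75$ at $R=1$. For $j\ge1$ it is convex in $\ln R$. Its values at $R=j$ and $R=j+1$ are below $(2.91,\,2.88)$, $(2.94,\,2.91)$, and $(2.93,\,2.94)$ for $j=1,2,3$. Thus $U<c^*R$.

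*Step 2: a bound for $R\ge4$.* Put
$$\rho=eR,\qquad\ell=\lfloor\rho\rfloor\ge10,\qquad g=R/\ell=e^{-\Lambda},\qquad\mu=\Lambda/\ell.$$
Then $0.9<\Lambda\le1$. We claim that
$$U\le\Sigma:=\sum_{s\le\ell}\min\{\psi(\mu(s-1)),\,R/s\}+\sum_{s>\ell}e^{-\mu s}.\tag{4}$$

Let $q=\Pr\{X>t/2\}$. Since $R>1$, we have $q<1$, and we write $1-q=e^{-\lambda\mu}$. At most one CU longer than $t/2$ fits into time $t$, so
$$p_s\le(1-q)^{s-1}\big(1+(s-1)q\big)\le\psi(\lambda\mu(s-1)).$$
If $\lambda\ge1$, this bound, $p_s\le R/s$, and (3) prove (4) term by term.

Suppose that $\lambda<1$. For $s\le\ell$, the number $p_s$ can exceed its term in $\Sigma$ only if $\psi(\mu(s-1))<R/s$. In that case $\mu s\,\psi(\mu s)<\mu R=\Lambda e^{-\Lambda}\le1/e$. Since $\mu s\le1$, this forces $\mu s<x_0$. We also have $\psi(\lambda x)-\psi(x)\le(1-\lambda^2)x^2/2$. The total excess is therefore at most
$$(1-\lambda^2)\sum_{s<x_0/\mu}\frac{(\mu(s-1))^2}2\le\frac{(1-\lambda^2)\,x_0^3}{6\mu}<0.0107\,\frac{1-\lambda^2}{\mu}.\tag{5}$$

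On the other hand, Lemma 3 applies with $d=(1-\lambda)\Lambda$, for which $\eta\ge\Lambda(1-\lambda^2)/12$. By (F1), $p_s\le(1-\eta)e^{-\mu s}$ for all $s\ge2\ell$. These terms fall short of their terms in $\Sigma$ by a total of at least
$$\frac{\eta\,e^{-2\Lambda}}\mu\ge\frac{\Lambda e^{-2\Lambda}}{12}\cdot\frac{1-\lambda^2}{\mu}\ge\frac{e^{-2}}{12}\cdot\frac{1-\lambda^2}\mu>0.0112\,\frac{1-\lambda^2}\mu.$$
This outweighs (5), and (4) follows.

*Step 3: $\Sigma\le c^*R$.* Let $f(x)=\phi(x/\rho)$, so that $\int_0^\infty f=c^*R$. Put $z=\rho/\ell\in[1,1+1/\ell)$. Then $\kappa:=\mu\rho=z(1-\ln z)$ lies in $[1-1/(2\ell^2),\,1]$. We compare $\Sigma$ with $\sum_{s\ge1}f(s)$ over three ranges.

- There are fewer than $0.4\rho$ terms with $s<x_0\rho$. Since $|\psi'(x)|\le x$, each exceeds $f(s)=\psi(s/\rho)$ by at most $0.4\,((1-\kappa)s+\kappa)/\rho\le0.42/\rho$. The total excess is below $0.17$.
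- For $x_0\rho\le s\le\ell$ we have $f(s)=R/s$, and there is no excess.
- For $s>\ell$ we have $f(s)=e^{-s/\rho}$. The total excess is at most $(1/\rho-\mu)\sum_{s\ge1}se^{-\mu s}\le\rho(1-\kappa)/\kappa^2<0.06$.

Thus $\Sigma\le\sum_{s\ge1}f(s)+0.23$.

The function $f$ decreases, and it is convex on $[x_0\rho,\infty)$. Let $s_0=\lceil x_0\rho\rceil+1\le0.6\rho$. The difference $\int_{s-1}^sf-f(s)$ is nonnegative for every $s$. For $s\ge s_0$ it is at least $\frac12(f(s)-f(s+1))$ by convexity. Hence
$$\int_0^\infty f-\sum_{s\ge1}f(s)\ge\frac{f(s_0)}2\ge\frac1{1.2e}>0.3,$$
and so $\Sigma\le c^*R$.

*Step 4: sharpness.* The function $(e^x\phi(x)-1)/x$ equals $1$ on $(0,x_0]$, decreases continuously on $[x_0,1]$, and vanishes afterwards. It is therefore $\Pr\{\zeta\ge x\}$ for a random variable $\zeta\in[x_0,1]$. For a large integer $\rho$, put $t=\rho^2$ and
$$X=\begin{cases}1&\text{w.p. }1-1/\rho,\\ t+1-\lfloor\rho\zeta\rfloor&\text{w.p. }1/\rho.\end{cases}$$
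Two long CUs take more than $t$. A task of $s$ CUs with exactly one long CU takes at most $t$ if and only if $s\le\rho\zeta$. Thus
$$p_s=(1-1/\rho)^s\,\mathbf 1\{s\le t\}+\frac s\rho\,(1-1/\rho)^{s-1}\Pr\{\zeta\ge s/\rho\}.$$
As $\rho\to\infty$, we have $p_s-\phi(s/\rho)\to0$ uniformly in $s$, and $p_s\le e^{-s/\rho}$ for $s>\rho$. Hence $U/\rho\to c^*/e$ and $R/\rho\to1/e$. ∎

*Remark.* The extremal distribution is close to the Bi-Modal distribution of [1]. Its slow mode lies just below the deadline and is slightly spread. The spread makes all task sizes between $x_0\rho$ and $\rho$ asymptotically equally productive.

### C. Large Systems

The lower bounds below rest on one application of the law of large numbers (LLN).

**Lemma 4.** *Fix any of the three scaling laws, a bounded $X$, an integer $b$, a number $c>0$, and times $t<t'$. Suppose that $U(t)>b$, that $c\,s\Pr\{Y_s<t'\}<b$ for every $s$, and that $\Pr\{Y_s<t'\}=0$ for all large $s$. Then, as $n\to\infty$, we have $\Pr\{T_n\le t\}\to1$ and $\limsup\mathbb E[T_n]\le t$. Moreover, $\Pr\{Y_{k:N}\ge t'\}\to1$ uniformly over all codes on $N\le\lceil cn\rceil$ workers.*

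*Proof.* The LLN for $\sum_iM_i(t)$ gives the first claim. The second follows because $T_n$ is at most the largest possible value of $Y_b$. Only finitely many task sizes can finish before $t'$. For each of them, the LLN shows that $\lceil cn\rceil$ workers deliver fewer than $bn$ CUs before $t'$, with probability tending to one. ∎

**Theorem 3.** *Under additive scaling, $N^*(n)\le c^*n+O(\sqrt n)$ and $N^*(n)/n\to c^*$.*

*Proof.* Let $t$ be the median of $T_n$. From $p_{i+j}\le p_ip_j$ we get $\sum_s(s-1)p_s\le U^2$. Hence $\mathrm{Var}\,M_i(t)\le U+U^2\le(U+\frac12)^2$. By (F2),
$$bn\le nU+\sqrt n\,(U+\tfrac12).$$
Since $b\ge1$, it follows that $U\ge1/4$ and $b/U\le1+O(n^{-1/2})$, with an absolute implied constant.

Let $s$ attain $R$. If $s=1$, then $p_s=R\ge1/12$ by Theorem 2. If $s\ge2$, then (F1) gives $sp_s\ge(s-1)p_{s-1}\ge(s-1)p_s^{1-1/s}$, so $p_s\ge(1-1/s)^s\ge1/4$. Take $N=\lceil k/p_s\rceil$. By (F2), this code finishes by time $t$ with probability at least $1/2$. By Theorem 2,
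$$N\le\frac{bn}R+13\le c^*n\,\frac bU+13\le c^*n+O(\sqrt n).$$

Conversely, let $c<c^*$. The examples of Theorem 2 provide $X$, $t$, and an integer $b$ with $cR(t)<b<U(t)$. Lemma 4 with $t'=t+1$ shows that $N^*(n)>cn$ for all large $n$. ∎

We next consider expected times. Define the worst-case slowdown with $cn$ workers by
$$S(c)=\sup_{b,\,X}\ \limsup_{n\to\infty}\ \frac{\min_s\mathbb E[Y_{k:\lceil cn\rceil}]}{\mathbb E[T_n]},$$
where $X$ ranges over positive random variables with finite mean.

**Theorem 4.** *Under additive scaling:*

1. *$S(c)=\infty$ for $0<c<e$.*
2. *$1<S(c)\le2ec/(c-e)$ for $e<c<c^*$.*
3. *$S(c)\le1$ for $c>c^*$.*

*Proof.* We begin with the upper bounds. The function $U$ is right-continuous and vanishes at zero. Hence there is a least $t_0$ with $U(t_0)\ge b$, and $t_0>0$. By the LLN, $\liminf\mathbb E[T_n]\ge t_0$.

If $c\,s\,p_s(t)>b$, then the code with task size $s$ has $\limsup\mathbb E[Y_{k:N}]\le t$. Indeed, $k/N\to b/(cs)<p_s(t)$, so $\Pr\{Y_{k:N}>t\}\to0$. Also, $Y_{k:N}$ is at most the sum of the $N$ task times divided by $N-k+1$, so it is uniformly integrable.

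For $c>c^*$, Theorem 2 supplies such an $s$ at $t=t_0$. This proves part 3.

Let $c>e$ and $K=2ec/(c-e)$. From $b\le U(t_0)\le\sum_sp_1(t_0)^s$ we get $p_1(t_0)\ge b/(b+1)$, so $p_1(t_0)^b>1/e$. Wald's identity at the first passage over $t_0$ gives $(U(t_0)+1)\,\mathbb E[\min(X,t_0)]\le2t_0$. By Markov's inequality,
$$p_b(Kt_0)\ge p_1(t_0)^b-\Pr\Big\{\sum_{i\le b}\min(X_i,t_0)>Kt_0\Big\}>\frac1e-\frac2K=\frac1c.$$
Taking $s=b$ and $t=Kt_0$ gives $S(c)\le K$.

We turn to the lower bounds. For $c<c^*$, the example used in Theorem 3 gives $S(c)\ge(t+1)/t>1$.

For $c<e$, choose $b$ with $c(b+2)/e<b$, and let $\epsilon=1/(b+2)$. Fix an integer $t$ with $\sum_{s=1}^t(1-\epsilon)^s>b$. Let $X$ be Bi-Modal, equal to $B>t$ with probability $\epsilon$ and to $1$ otherwise. Then $s\Pr\{Y_s<B\}\le se^{-\epsilon s}\le(b+2)/e$. Lemma 4 with $t'=B$ gives $S(c)\ge B/t$, and $B$ is arbitrary. ∎

*Numerical Analysis:* For a given distribution, the proof shows that every $c>b/R(t_0)$ suffices. If $X$ is exponential with mean $1$, then $t_0=b$ and $M_i(t_0)$ is Poisson with mean $b$. For $b=1,2,10$, the best task sizes are $1,2,8$, and $b/R(t_0)$ is about $1.58$, $1.68$, and $1.60$. These cases are thus well below the worst case.

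## V. Server-Dependent and Data-Dependent Scaling

Under these two laws, one random variable decides a worker's whole progress. Inequality (F1) no longer holds, and the completed work can be spread over many scales. A single task size collects only one of them.

**Theorem 5.** *Under server-dependent scaling and under data-dependent scaling, $N^*(n)=(1+o(1))\,n\ln n$.*

*Proof.* Let $t$ be the median of $T_n$, and suppose that no code on $N$ workers has median at most $t$. By (F2), $Np_s<\lceil m/s\rceil$ for every $s\le m$. Hence
$$p_s\le\min\Big\{1,\frac m{Ns}\Big\}+\frac1N.$$
The variable $M=\min(M_i(t),m)$ therefore satisfies
$$\mathbb E[M]\le\frac mN(2+\ln N),\qquad\mathbb E[M^2]\le\sum_{s\le m}2sp_s\le\frac{4m^2}N.$$
The sum of $n$ independent copies of $M$ reaches $m$ with probability at least $1/2$. By (F2),
$$1\le\frac nN(2+\ln N)+2\sqrt{n/N}.$$
For every fixed $\delta>0$, this fails at $N=\lceil(1+\delta)n\ln n\rceil$ when $n$ is large. This proves the upper bound.

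For the lower bound, let $Z\in\{1,\dots,n\}$ have $\Pr\{Z\ge s\}=1/s$. This is the equal-revenue distribution of auction theory. Under server-dependent scaling, take $\Delta=0$, $X=1/Z$, and $t=1$. Under data-dependent scaling, take $\Delta=1$, $X=n+1-Z$, and $t=n+1$. In both cases $M_i(t)$ is distributed as $Z$, with mean $H_n$ and variance at most $2n$. For $b=\lfloor H_n\rfloor-2$, Chebyshev's inequality gives $\Pr\{T_n\le t\}\ge1/2$.

A code with $s>n$ delivers nothing by time $t$. A code with $s\le n$ delivers $s\cdot\mathrm{Bin}(N,1/s)$ CUs, which has mean $N$ and variance at most $Nn$. By (F2), matching the median requires $bn\le N+\sqrt{Nn}$. Hence $N\ge(b-\sqrt b)\,n=(1-o(1))\,n\ln n$. ∎

*Remark.* No constant multiple of $n$ suffices for the mean either. Given $c$, choose an integer $b>c$. Replace $n$ in the definitions of $Z$, $X$, and $t$ by a fixed $J$ with $H_J>b$. Lemma 4 then applies with $t'$ slightly above $t$.

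## VI. Conclusions and Future Directions

We measured the work that an MDS code discards by the number of workers needed to replace it. When CU times are independent, $2.98n$ coded workers match the median of $n$ ideally balanced ones for all large $n$, whatever the distribution and job size. When one random variable governs each worker, the worst-case factor grows like $\ln n$. The scaling law thus determines how much can be gained from reporting partial results. We leave three questions open.

*1) Codes chosen without knowing the distribution:* The code in Theorem 3 is tuned to the distribution, and we do not claim that the factor $4$ in Theorem 1 is optimal. The best factor for an untuned code is unknown.

*2) The mean, uniformly over distributions:* Theorem 4 fixes the distribution before $n$ grows. If the distribution may vary with $n$, Theorems 1 and 4 only place the asymptotic factor for the mean between $c^*$ and $10$.

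*3) A few messages per worker:* Layered and batched schemes [4], [5] lie between the two extremes studied here. It would be useful to know how the exact factor decreases with the number of messages that each worker may send.

## Appendix: Mathematical Background

**(F1) Convolution powers** [7]. If $Y_s$ is a sum of $s$ independent, identically distributed, nonnegative random variables, then $\Pr\{Y_s\le t\}^{1/s}$ is nonincreasing in $s$. One proof applies the Loomis–Whitney inequality to the set $\{\xi\in[0,1]^{s+1}:\sum_iQ(\xi_i)\le t\}$, where $Q$ is the quantile function. Each coordinate projection of this set has volume at most $p_s$, so $p_{s+1}^{\,s}\le p_s^{\,s+1}$.

**(F2) Means and medians.** If $\Pr\{W\ge x\}\ge1/2$, then $x\le\mathbb E[W]+\sqrt{\mathrm{Var}\,W}$, by Cantelli's inequality. If $k$ is an integer and $Np\ge k$, then $\Pr\{\mathrm{Bin}(N,p)\ge k\}\ge1/2$ [11].

**(F3) Majorities** (Condorcet). The function $A_k(p)=\Pr\{\mathrm{Bin}(2k-1,p)\ge k\}$ is strictly increasing in $p$, and $A_k(1/2)=1/2$. Moreover,
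$$A_{k+1}(p)-A_k(p)=\binom{2k-1}{k}p^k(1-p)^k(2p-1),$$
so $A_k(p)$ is nondecreasing in $k$ when $p\ge1/2$.

## References

[1] P. Peng, E. Soljanin, and P. Whiting, "Diversity/parallelism trade-off in distributed systems with redundancy," *IEEE Trans. Inf. Theory*, vol. 68, no. 2, 2022. arXiv:2010.02147.

[2] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, "Speeding up distributed machine learning using codes," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, 2018.

[3] A. Mallick, M. Chaudhari, U. Sheth, G. Palanikumar, and G. Joshi, "Rateless codes for near-perfect load balancing in distributed matrix-vector multiplication," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 3, no. 3, 2019. arXiv:1804.10331.

[4] N. Ferdinand and S. C. Draper, "Hierarchical coded computation," in *Proc. IEEE Int. Symp. Inf. Theory*, 2018.

[5] S. Saha, E. Soljanin, and P. Whiting, "On optimal batch size in coded computing," arXiv:2505.06199, 2025.

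[6] A. Reisizadeh, S. Prakash, R. Pedarsani, and A. S. Avestimehr, "Coded computation over heterogeneous clusters," *IEEE Trans. Inf. Theory*, vol. 65, no. 7, 2019.

[7] J. D. Esary, A. W. Marshall, and F. Proschan, "Shock models and wear processes," *Ann. Probab.*, vol. 1, no. 4, pp. 627–649, 1973.

[8] J. Bulow and P. Klemperer, "Auctions versus negotiations," *Amer. Econ. Rev.*, vol. 86, no. 1, 1996.

[9] P. Dhangwatnotai, T. Roughgarden, and Q. Yan, "Revenue maximization with a single sample," *Games Econ. Behav.*, vol. 91, 2015.

[10] A. V. Goldberg, J. D. Hartline, and A. Wright, "Competitive auctions and digital goods," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2001.

[11] R. Kaas and J. M. Buhrman, "Mean, median and mode in binomial distributions," *Statist. Neerlandica*, vol. 34, no. 1, 1980.

[12] J. Hoffmann-Jørgensen, "Sums of independent Banach space valued random variables," *Studia Math.*, vol. 52, 1974.
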